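# Diagonal Reflection Positivity and Unimodal Spectra of Lattice Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lattice configuration can be read as a random matrix, and its structure factor as the variance profile of a Vector Dyson Equation. The spectra found in simulations are bell-shaped, although this equation allows gaps and several humps. We identify a cause. Transposition of the matrix is a reflection of the lattice in its diagonal. If a covariance has a structure factor, has the symmetries of the square, and is reflection positive across this diagonal, then its self-consistent spectral law is unimodal. In particular, for planar slices of the nearest-neighbor Ising ferromagnet in the plus state, the limiting eigenvalue density is continuous and strictly decreasing in $|\lambda|$ on its support. This holds in every dimension $d\ge2$ and at every positive temperature, including the critical one. The proof gives a general criterion, an averaged triangle inequality for the reciprocal variances, whose constant is optimal. We also bound the spectral edge and the central height, and characterize the positive block profiles that are unimodal for all block sizes. An explicit binary field shows that reflection positivity across the lattice axes is not enough.

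## I. Introduction

Spectral observables offer a way to study a statistical-mechanical system without choosing an effective theory first. To use them, one needs to know which features of a spectrum depend on the model and which follow from general principles.

Önder, Saberi and Moessner [1] study matrices whose entries are a planar slice of an equilibrium configuration. They turn the correlation function into a variance profile, compute moments, and compare the Vector Dyson Equation with Monte Carlo spectra. Their work builds on simulations of the Ising model [2] and of the Edwards–Anderson spin glass [3], and on a study of prescribed power-law correlations [4]. In these examples the semicircle deforms as correlations grow, sometimes so far that the fourth moment diverges. Yet the bulk density keeps the shape of a single bell. Can cooling such a model ever produce a second hump in the bulk?

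The existing theory leaves this open. Banna, Merlevède and Peligrad [5] and Peligrad and Peligrad [6] proved that the Vector Dyson Equation gives the limiting spectrum for functions of independent variables, even with long-range correlations. Ajanki, Erdős and Krüger [7] showed that its solutions can have several bands, cusps and interior minima. They also gave a sufficient condition for the support to be one interval [7, Theorem 2.11]. That theorem does not exclude additional humps, and its boundedness assumptions fail for the critical planar profile. Unimodality is known for other classes of laws in free probability, such as the freely selfdecomposable ones [8]. We know of no earlier general criterion in terms of a variance profile.

Here we show that reflection positivity across the lattice diagonal rules out a second hump in the self-consistent density. It makes the entrywise reciprocal of the variance profile a kernel of negative type. This fixes the sign of the real part of every component of the resolvent, and that sign fixes the slope of the density. No smoothness or decay rate is used, so critical and off-critical systems are treated together.

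Several ingredients are classical. Diagonal reflection positivity goes back to Ref. [9]. Our passage from a covariance to its inverse is a form of the link between reflection positivity and Dirichlet–Neumann monotonicity [10]. The stability operator of Sec. IV comes from Ref. [7]. Triangle inequalities and sign conditions for reciprocal kernels appear in nonlinear potential theory [11] and in the theory of complete Pick kernels [12]. The main new step is Lemma 1, together with its application to the shape of the spectrum.

Section II defines the ensembles and states the general criterion. Section III applies it to lattice models, and Sec. IV proves it. Section V treats the spectral edge and the central height. Section VI gives a converse and a counterexample. Two calculations are placed in appendices.

## II. Definition and Scope

Let $q_{xy}$ be a real, stationary, square-integrable field on $\mathbb Z^2$, for example a coordinate slice of a field on $\mathbb Z^d$. As in Ref. [1], set

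$$
\mathcal M_{xy}=\frac{q_{xy}+q_{yx}}{\sqrt{2L}},\qquad 1\le x,y\le L. \tag{II.1}
$$

We assume that the connected correlation function has the symmetries of the square, $G(x,y)=G(-x,y)=G(y,x)$. We also assume that it has an integrable structure factor:

$$
G(x,y)=\int_{\Lambda^2}\frac{dk\,dp}{(2\pi)^2}\,S(k,p)\,e^{i(kx+py)},\qquad \Lambda=[-\pi,\pi]. \tag{II.2}
$$

Thus $S$ plays the role of $L\mathcal V$ in Ref. [1]. More generally, a *profile* is any symmetric, nonnegative, integrable function $S$ on $\Lambda^2$.

Averages $\langle f\rangle$, inner products, norms and integral operators refer to the probability measure $dk/2\pi$ and its square. An unmarked norm is the $L^2$ norm. In terms of $g=-m$, where $m$ is the resolvent vector of Ref. [1], the Vector Dyson Equation is

$$
\frac1{g_k(z)}=z-(Sg(z))_k,\qquad \operatorname{Im}z>0,\quad \operatorname{Im}g_k<0. \tag{II.3}
$$

We use three standard facts.

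**(F1)** For a bounded profile, Eq. (II.3) has a unique bounded solution at each $z$. It has the form $g_k(z)=\int(z-\lambda)^{-1}\mu_k(d\lambda)$, with symmetric probability measures $\mu_k$ supported in $[-\Sigma,\Sigma]$, where

$$
\Sigma=2\|S1\|_\infty^{1/2} \tag{II.4}
$$

[7, Theorem 2.1]. We write $\mu_S=\langle\mu_k\rangle$.

**(F2)** In the quadratic Wasserstein distance,

$$
W_2(\mu_S,\mu_{S'})^2\le\|S-S'\|_1. \tag{II.5}
$$

Indeed, for a step profile, $\mu_S$ is the limiting spectrum of a Gaussian matrix with independent entries of variances $S/L$ [13]. Use the same Gaussians for both profiles and apply the Hoffman–Wielandt inequality, with $(\sqrt S-\sqrt{S'})^2\le|S-S'|$. The bound extends to bounded profiles because Eq. (II.3) is an $L^1$ contraction for large $\operatorname{Im}z$. It then defines $\mu_S$ for every profile by bounded approximation, as in Ref. [6].

**(F3)** Suppose that $q$ is a *factor of i.i.d.*, meaning a translation-equivariant measurable function of independent, identically distributed variables. Then $S$ exists, and the empirical spectral distribution of $\mathcal M$ converges almost surely to $\mu_S$ [6, Theorem 2]. This includes Gaussian fields with a structure factor. A nonzero mean adds a matrix of rank one and does not change the limit.

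A symmetric law is *unimodal* if its distribution function is concave on $(0,\infty)$. Equivalently, away from zero it has a density that is nonincreasing in $|\lambda|$. This property is preserved by weak limits.

Our conditions concern the entrywise reciprocal $D(k,p)=1/S(k,p)$.

**Definition 1 (Mean triangle inequality and negative type).** A positive, symmetric, integrable kernel $D$ satisfies the *mean triangle inequality* if

$$
\langle\varphi,D\varphi\rangle\le2\langle\varphi,D\psi\rangle \tag{II.6}
$$

for all bounded probability densities $\varphi,\psi$. It is of *negative type* if $\langle f,Df\rangle\le0$ for all bounded real $f$ with $\langle f\rangle=0$.

Negative type implies Eq. (II.6), by taking $f=\varphi-\psi$. The ordinary triangle inequality $D(k,p)\le D(k,r)+D(r,p)$ also implies it.

**Theorem 1.** *Let $S$ be a profile and $D=1/S$.*

*(i) If $D$ is integrable and satisfies the mean triangle inequality, then $\mu_S$ is unimodal.*

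*(ii) Suppose that $S\ge s_0>0$ and that $D$ is of negative type. Then $\mu_S$ has a continuous even density $P$, positive exactly on an interval $(-\lambda_+,\lambda_+)$ with $\lambda_+\le\infty$. The function $h=\pi P$ is locally Lipschitz there, and for almost every $\lambda\in(0,\lambda_+)$,*

$$
\frac{s_0}{72}\,\lambda h^5\ \le\ -h'\ \le\ \frac1{s_0}+\frac{\lambda}{s_0^2h}. \tag{II.7}
$$

*In particular, $P$ is strictly decreasing on $[0,\lambda_+)$.*

For example, part (i) applies whenever all variances lie within a factor of two of one another, however they are arranged. Section VI shows that this factor, and the constant in Eq. (II.6), cannot be increased.

## III. Reflection-Positive Ensembles: Off-Critical and Critical Systems

Let $\theta(x,y)=(y,x)$. This reflection acts on the array $q_{xy}$ as matrix transposition.

**Definition 2 (Diagonal reflection positivity).** The covariance $G$ is *diagonally reflection positive* if

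$$
\sum_{u,v}c_uc_v\,G(u-\theta v)\ge0 \tag{III.1}
$$

for every real, finitely supported $c$ on the closed half-plane $\{x\ge y\}$.

**Theorem 2.** *Let $G$ be a diagonally reflection-positive covariance with the symmetries of the square and structure factor $S$. Then $\mu_S$ is unimodal. If also $S\ge s_0>0$, then $1/S$ is of negative type, and Theorem 1(ii) applies.*

*Proof.* The second assertion is proved in Appendix A. For the first, add $\varepsilon>0$ to $G(0,0)$. This adds $\varepsilon\sum_xc_{(x,x)}^2$ to Eq. (III.1) and replaces $S$ by $S+\varepsilon$. Hence $\mu_{S+\varepsilon}$ is unimodal by Theorem 1. Let $\varepsilon\to0$ and use Eq. (II.5). ∎

### A. Nearest-neighbor models

Consider a model on $\mathbb Z^d$ with the same symmetric pair interaction on every nearest-neighbor bond. Take its Gibbs measure in a centered cube with free or constant boundary conditions, and let $q$ be a bounded single-site observable.

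Along a bond, $x_1-x_2$ changes by at most one. Given the spins on the hyperplane $x_1=x_2$, the two sides are therefore independent, with laws that are mirror images of one another. For any bounded function $X$ of the spins in $\{x_1\ge x_2\}$,

$$
\mathbb E[X\,\theta X]=\mathbb E\big[\mathbb E[X\mid\text{hyperplane}]^2\big]\ge0. \tag{III.2}
$$

Take $X=\sum c_u(q_u-\bar q)$, where $\bar q$ is the limiting mean. It follows that every translation-invariant limit of these measures satisfies Eq. (III.1), at any temperature.

**Corollary 1.** *Let $q$ be a coordinate slice of the zero-field nearest-neighbor Ising ferromagnet on $\mathbb Z^d$, $d\ge2$, in the plus state at any $\beta\in[0,\infty)$. The empirical spectral distribution of $\mathcal M$ converges almost surely to a law with all the properties in Theorem 1(ii), with*

$$
s_0=\frac1{2\cosh^2(2d\beta)}.
$$

*For $\beta\le\beta_c$, the same limit holds in probability on the periodic lattice of side $L$.*

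*Proof.* The plus state is a factor of i.i.d., a result of Ornstein and Weiss; see Ref. [14] for a proof. Grouping the independent variables over each site of the slice shows that the slice is one too. Thus (F3) applies, and Eq. (III.2) gives reflection positivity.

Given one sublattice, the spins of the other are independent and have variances at least $\cosh^{-2}(2d\beta)$. Averaging over the two choices of sublattice gives

$$
\operatorname{Var}\Big(\sum_uc_uq_u\Big)\ge s_0\sum_uc_u^2.
$$

Hence $S\ge s_0$, and Theorem 2 applies.

For the last assertion, place the slice through the center of the cube of side $L$. The Gibbs measure with the outer layer of the cube fixed to $+1$ stochastically dominates both the periodic measure and the plus state. For $\beta\le\beta_c$ the spontaneous magnetization vanishes [15], so the mean spin on the slice tends to zero in all three measures. Monotone couplings therefore disagree at $o(L^2)$ sites of the slice in expectation. The Hoffman–Wielandt inequality completes the proof. ∎

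### B. Short-range and long-range interaction-correlated profiles

Reference [1] defines the ensembles SIC$(L,\xi,d)$ and LIC$(L,\eta,d)$, and also uses a pure power law at criticality. All three profiles have the form $S=\Psi(k^2+p^2)$. Up to normalization, $\Psi(s)$ is respectively

$$
\int_{\Lambda^{d-2}}\frac{d\mathbf r}{s+|\mathbf r|^2+\xi^{-2}},\qquad
\int_{\Lambda^{d-2}}\frac{d\mathbf r}{(s+|\mathbf r|^2)^{1-\eta/2}},\qquad
s^{-(4-d-\eta)/2}.
$$

**Corollary 2.** *Theorem 1(ii) applies to the following profiles:*

- *SIC, for all $0<\xi<\infty$ and $d\ge2$;*
- *LIC, for $0\le\eta<2$ and $d\ge2$, with $\eta>0$ if $d=2$;*
- *the pure power law, for $2<d+\eta<4$.*

*Proof.* In these ranges $S$ is integrable and $S\ge\Psi(2\pi^2)>0$. Also, $\Psi$ is a Stieltjes function, being a positive mixture of the functions $(s+t)^{-1}$, $t\ge0$. The reciprocal of a nonzero Stieltjes function is a Bernstein function [16, Theorem 7.3], so

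$$
D(k,p)=a_0+a_1(k^2+p^2)+\int_0^\infty\big(1-e^{-tk^2}e^{-tp^2}\big)\,\Pi(dt)
$$

with $\Pi\ge0$. Each term is of negative type. ∎

## IV. Monotonicity from the Vector Dyson Equation

We first treat block profiles. Such a profile is a finite symmetric matrix $S_{ij}>0$ together with block sizes $\rho_i>0$ summing to one. Then $\langle f\rangle=\sum\rho_if_i$ and $(Sf)_i=\sum_jS_{ij}\rho_jf_j$. The mean triangle inequality becomes

$$
\sum_{i,j}\varphi_i\varphi_jD_{ij}\le2\sum_i\varphi_iD_{ri} \tag{IV.1}
$$

for every probability vector $\varphi$ and every index $r$. It does not involve $\rho$.

### A. A linear positivity property

Call a vector $\nu\ge0$ *stable* if the matrix $(S_{ij}\nu_j)$ has spectral radius less than one. Equivalently, the symmetric matrix $(\sqrt{\nu_i}S_{ij}\sqrt{\nu_j})$ has norm less than one. For stable $\nu$, let $U^\nu$ be the unique solution of

$$
U_i+\sum_jS_{ij}\nu_jU_j=1. \tag{IV.2}
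$$

We say that $S$ has *property* (U) if all entries of $U^\nu$ are positive for every stable $\nu$.

**Lemma 1.** *The mean triangle inequality implies property (U).*

*Proof.* Suppose that (U) fails for some $\nu$. The vector $U^{t\nu}$ is continuous for $0\le t\le1$ and equals $1$ at $t=0$. Stopping at its first zero, we obtain

$$
\text{a stable }\nu\text{ with }U=U^\nu\ge0\text{ and }U_r=0\text{ for some }r. \tag{IV.3}
$$

Put $\gamma_i=\nu_iU_i\ge0$ and $a_i=S_{ri}$. Row $r$ of Eq. (IV.2) says that $\sum a_i\gamma_i=1$. In particular, $B=\sum a_i^2\gamma_i$ is positive.

Test stability on the nonzero vector $\sqrt{\nu_i}\,a_iU_i$, and then use Eq. (IV.2):

$$
\sum_{i,j}S_{ij}a_ia_j\gamma_i\gamma_j<\sum_ia_i^2\gamma_iU_i
=B-\sum_{i,j}S_{ij}a_i^2\gamma_i\gamma_j.
$$

By the symmetry of $S$, this is

$$
\sum_{i,j}S_{ij}(a_i+a_j)^2\gamma_i\gamma_j<2B. \tag{IV.4}
$$

Next apply Eq. (IV.1) with $\varphi_i=a_i^2\gamma_i/B$. Since $D_{ri}=1/a_i$, its right side equals $2/B$. Hence

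$$
\sum_{i,j}D_{ij}a_i^2a_j^2\gamma_i\gamma_j\le2B. \tag{IV.5}
$$

Because $S_{ij}D_{ij}=1$, the Cauchy–Schwarz inequality and Eqs. (IV.4) and (IV.5) give

$$
\sum_{i,j}(a_i+a_j)a_ia_j\gamma_i\gamma_j<2B.
$$

But the left side equals $2\big(\sum a_i^2\gamma_i\big)\big(\sum a_j\gamma_j\big)=2B$, a contradiction. ∎

### B. The sign of the slope

Write $z=\lambda+iy$ with $y>0$, and set

$$
g=u-iv=|g|e^{-i\alpha},\qquad h(\lambda,y)=\langle v\rangle.
$$

Then $h(\cdot,y)/\pi$ is the density of $\mu_S$ convolved with the Cauchy law of width $y$.

**Lemma 2.** *Assume (U). For $\lambda,y>0$, every component satisfies $0<\alpha_i<\pi/2$, and $\partial_\lambda h<0$. Consequently $\mu_S$ is unimodal.*

*Proof.* The imaginary and real parts of Eq. (II.3) are

$$
\frac v{|g|^2}=y+Sv,\qquad \frac u{|g|^2}=\lambda-Su. \tag{IV.6}
$$

Let $\nu_i=\rho_i|g_i|^2$. By the first equation, the positive vector $V=v/|g|^2$ satisfies $\sum_jS_{ij}\nu_jV_j<V_i$. Thus $\nu$ is stable. The second equation says that $u/|g|^2=\lambda U^\nu$. Therefore $u>0$, which is the claim about $\alpha$.

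Introduce the self-adjoint operator $F=|g|S|g|$ and the vector $w=-g'/|g|$. Stability gives $\|F\|<1$. Differentiating Eq. (II.3) in $z$ yields

$$
(e^{2i\alpha}-F)w=|g|. \tag{IV.7}
$$

Multiply by $\bar w$, average, and take imaginary parts. The term containing $F$ is real, so

$$
-\partial_\lambda h=\operatorname{Im}\langle g'\rangle=\big\langle|w|^2\sin2\alpha\big\rangle>0. \tag{IV.8}
$$

Each Cauchy smoothing of $\mu_S$ is thus unimodal. Let $y\to0$. ∎

### C. The size of the slope

**Lemma 3.** *Let $S\ge s_0$ be a block profile with $D$ of negative type. For $\lambda,y>0$,*

$$
h^2\le\|g\|^2\le\frac1{s_0},\qquad
|\langle g'\rangle|\le\frac1{s_0}+\frac\lambda{s_0^2h},\qquad
-\partial_\lambda h\ge\frac{s_0}{72}\lambda h^5. \tag{IV.9}
$$

*Proof.* By Schoenberg's theorem, the matrix $(e^{-tD_{ij}})$ is positive semidefinite for every $t>0$. So is its integral over $t$, which is $S$. Thus $0\le F\le1$ as an operator. The first claim follows from $h\le\|g\|$ and

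$$
s_0\|g\|^4\le\langle|g|,F|g|\rangle\le\|g\|^2.
$$

Lemmas 1 and 2 give $u>0$. By Eq. (IV.6),

$$
\tan\alpha=\frac{y+Sv}{\lambda-Su}\ge\frac{s_0h}\lambda=:\tan\alpha_0,
\qquad 0<\alpha_0<\frac\pi2. \tag{IV.10}
$$

Hence $2\alpha-\alpha_0$ lies in $[\alpha_0,\pi-\alpha_0]$. Multiply Eq. (IV.7) by $e^{-i\alpha_0}\bar w$, average, and take imaginary parts:

$$
\|w\|\,\|g\|\ge\big\langle|w|^2\sin(2\alpha-\alpha_0)\big\rangle
+\sin\alpha_0\,\langle\bar w\,Fw\rangle\ge\sin\alpha_0\,\|w\|^2.
$$

Therefore $|\langle g'\rangle|\le\|g\|\,\|w\|\le(s_0\sin\alpha_0)^{-1}$. The second claim follows from $1/\sin\alpha_0\le1+\cot\alpha_0$.

For the third, put $c=\cos\alpha$. The second equation in (IV.6) reads $(1+F)c=\lambda|g|$, so $\|c\|\ge\lambda h/2$. Combining that equation with Eq. (IV.7) gives

$$
(1+F)(w+c/\lambda)=2ce^{i\alpha}w.
$$

As $F\ge0$, we obtain $\|w+c/\lambda\|\le2\|cw\|$. Since $0<c<1$,

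$$
\frac{\|c\|^2}\lambda\le\frac{\|c^2\|}\lambda
\le\|c(w+c/\lambda)\|+\|cw\|\le3\|cw\|.
$$

Thus $\|cw\|\ge\lambda h^2/12$. Insert this and $\sin2\alpha=2c^2\tan\alpha\ge2c^2s_0h/\lambda$ into Eq. (IV.8). ∎

### D. Passage to singular profiles

*Proof of Theorem 1.* Divide $\Lambda$ into $2^n$ equal intervals. Let $D_n$ be the average of $D$ over each resulting square, and put $S_n=1/D_n$. Testing on step functions shows that $D_n$ inherits either condition in Definition 1. A lower bound $S\ge s_0$ is inherited as well.

We have $S_n\to S$ almost everywhere. By Jensen's inequality, $S_n$ is at most the corresponding cell average of $S$, and these averages converge to $S$ in $L^1$. Hence $S_n\to S$ in $L^1$, and Eq. (II.5) gives $\mu_{S_n}\to\mu_S$ in $W_2$. Lemmas 1 and 2 now prove part (i).

For part (ii), the Cauchy transforms and their derivatives converge in the upper half-plane. The bounds on $h$, $\langle g'\rangle$ and $\partial_\lambda h$ in Eq. (IV.9) therefore hold for $\mu_S$. Together with the symmetry in $\lambda$, they imply

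$$
|\nabla(h^2)|\le2s_0^{-3/2}+2|\lambda|s_0^{-2}\qquad(y>0). \tag{IV.11}
$$

So the bounded function $h$ extends continuously to $y=0$, and $P=h(\cdot,0)/\pi$ is the density of $\mu_S$. By part (i), $\{P>0\}$ is a symmetric open interval. On compact subintervals of $(0,\lambda_+)$, integrate the two derivative bounds in $\lambda$ and let $y\to0$. This gives the local Lipschitz property and Eq. (II.7). ∎

## V. The Spectral Edge and the Central Height

Reference [1] uses $\Sigma$ as a measure of the spectral width and rescales its plots by $P(0)$. In general, (F1) provides $\Sigma$ only as an upper bound on the edge. Negative type controls both quantities from both sides.

**Theorem 3.** *Under the assumptions of Theorem 1(ii),*

$$
\frac\Sigma{\sqrt2}\le\lambda_+\le\Sigma, \tag{V.1}
$$

*where infinite values are allowed. Moreover,*

$$
\int_\Lambda\frac{dk}{2\pi}\,D(k,k)\ \le\ \pi^2P(0)^2\ \le\ \int_{\Lambda^2}\frac{dk\,dp}{(2\pi)^2}\,D(k,p). \tag{V.2}
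$$

*For the lower bound in Eq. (V.2), we assume in addition that $D$ is continuous.*

*Proof.* The upper bound in Eq. (V.1) follows from (F1) applied to $\min(S,N)$, followed by $N\to\infty$.

For the lower bound, assume $\lambda_+<\infty$ and fix a bounded probability density $\psi$. For the profile $S_n$ of Sec. IV D, form the measure $\langle\psi(k)\mu_k\rangle$. It is dominated by $\|\psi\|_\infty\mu_{S_n}$. Expanding Eq. (II.3) at infinity shows that its second moment is $\langle\psi,S_n1\rangle$.

Since $\mu_{S_n}$ converges in $W_2$, a subsequence of these measures converges together with its second moments. The limit is a symmetric law on $[-\lambda_+,\lambda_+]$ with second moment $m_2=\langle\psi,S1\rangle$.

By Lemma 2, the Cauchy transform $f$ of this law maps the open first quadrant into the closed fourth quadrant. As a function of $\zeta=z^2$, its square $f^2$ therefore maps the upper half-plane into the closed lower half-plane. It is analytic off $[0,\lambda_+^2]$ and real on the rest of the real axis, and

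$$
f^2=\zeta^{-1}+2m_2\zeta^{-2}+O(\zeta^{-3}).
$$

By the Nevanlinna representation, $f^2$ is the Cauchy transform of a probability measure on $[0,\lambda_+^2]$ with mean $2m_2$. Thus $2m_2\le\lambda_+^2$. Taking the supremum over $\psi$ proves Eq. (V.1).

It suffices to prove Eq. (V.2) for $S_n$, because Eq. (IV.11) is uniform in $n$ and implies $P_n(0)\to P(0)$. At $\lambda=0$ we have $g=-iv$ and $v(y+Sv)=1$. By Eq. (IV.9), $v$ stays bounded as $y\to0$. A limit point satisfies $v\,Sv=1$ and $\langle v\rangle=\pi P_n(0)$.

The kernel $T_{ij}=v_iS_{ij}v_j$ has positive entries, is positive semidefinite, and satisfies $T1=1$. Also,

$$
\pi^2P_n(0)^2=\sum_{i,j}\rho_i\rho_jD_{ij}T_{ij}.
$$

By the spectral theorem, $T_{ij}-1$ is a nonnegative combination of kernels $f_if_j$ with $\langle f\rangle=0$. Negative type then gives the upper bound. It also gives $2D_{ij}\ge D_{ii}+D_{jj}$, which together with $T1=1$ gives the lower bound. ∎

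For the Ising slices of Corollary 1, $G\ge0$, so $\|S1\|_\infty$ equals the row susceptibility $\chi_\parallel=\sum_xG(x,0)$. At every positive temperature, therefore,

$$
2\chi_\parallel\le\lambda_+^2\le4\chi_\parallel. \tag{V.3}
$$

All four bounds of Theorem 3 are attained within its class of profiles. Take $D(k,p)=e_k+e_p$, with $e\ge0$ continuous and $\langle1/e\rangle<\infty$. Then the two sides of Eq. (V.2) agree. A classical factorization, recalled in Appendix B, gives

$$
\lambda_+^2=2\langle1/e\rangle. \tag{V.4}
$$

Constant $e$ attains the upper bound in Eq. (V.1), and $e_k=|k|^{1/2}$ attains the lower one. The ensemble SIC$(L,\xi,2)$ is also of this form. Its edge satisfies

$$
\frac{\lambda_+^2}{\Sigma^2}=\frac{\arctan(\sqrt2\,\pi\xi)}{\sqrt2\,\arctan(\pi\xi)},
$$

so $\lambda_+/\Sigma\to2^{-1/4}$ as $\xi\to\infty$.

## VI. Extensions and Limits of the Framework

### A. A converse for block profiles

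For a single profile, having no gap is weaker than being unimodal. The two properties become equivalent once the block sizes are allowed to vary.

**Theorem 4.** *For a finite symmetric matrix $S$ with positive entries, the following are equivalent:*

*(a) for all block sizes $\rho$, the support of $\mu_S$ is an interval;*

*(b) for all block sizes $\rho$, the law $\mu_S$ is unimodal;*

*(c) $S$ has property (U).*

*Proof.* Lemma 2 gives (c)⇒(b), and (b)⇒(a) is immediate. Suppose that (c) fails. We construct block sizes that produce a gap. Multiplying $\rho$ by a constant only rescales the spectrum, so we need not normalize it.

Take $\nu,U,r$ as in Eq. (IV.3), and put $\gamma=\nu U$ and $A=\{i:\gamma_i>0\}$. For small $\delta>0$, the vector

$$
\tilde U_i=1-(1+\delta)\sum_jS_{ij}\gamma_j=(1+\delta)U_i-\delta
$$

has no zero entry, is positive on $A$, and is negative at $r$. Define $\tilde\gamma_i=(1+\delta)\gamma_i$ on $A$ and $\tilde\gamma_i=\varepsilon\tilde U_i$ off $A$. Set

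$$
W_i=1-\sum_jS_{ij}\tilde\gamma_j,\qquad \rho_i=\tilde\gamma_iW_i.
$$

For small $\varepsilon>0$, the vector $W$ has the signs of $\tilde U$, so $\rho>0$. By construction, $g=1/W$ is a real solution of the equation in (II.3) at $z=1$.

The vector $\tilde\nu=\rho g^2$ tends to $\nu1_A$ when first $\varepsilon$ and then $\delta$ tends to zero. Since $\nu1_A\le\nu$, we may choose $\delta$ and $\varepsilon$ so that $\tilde\nu$ is stable. Put $K=(S_{ij}\tilde\nu_j)$. The implicit function theorem extends $W$ analytically near $z=1$, with real values on the real axis and with

$$
W'(1)=\sum_{n\ge0}K^n1>0.
$$

Thus $\operatorname{Im}g<0$ just above the real axis, and uniqueness identifies $g$ with the solution in (F1). It follows that $1\notin\operatorname{supp}\mu_S$.

However, $g_r(1)=\int(1-\lambda)^{-1}\mu_r(d\lambda)<0$. So $\mu_S$ has mass above $1$ and, by symmetry, below $-1$. Hence (a) fails. ∎

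Testing (U) on vectors $\nu$ with one nonzero entry shows that it requires $S_{ij}\le2S_{ii}$. For two blocks, this is already the triangle inequality for $D$. Thus a two-block profile is unimodal for all block sizes exactly when

$$
S_{12}\le2\min(S_{11},S_{22}).
$$

The choice $S_{11}=S_{22}=1$, $S_{12}=s>2$ satisfies Eq. (II.6) with $s$ in place of $2$, and it has a gap for some block sizes. The constant in Theorem 1(i) is therefore optimal.

### B. Reflections in the axes do not suffice

Place independent stationary Ising chains $a_{xy}$ along the rows and $b_{xy}$ along the columns, with correlation $\tau^r$ at distance $r$. Given the chains, let the variables $q_{xy}=\pm1$ be independent with means $\varepsilon(a_{xy}+b_{xy})$. For $0<\varepsilon<1/2$, fix $\tau\in(0,1)$ by

$$
\varepsilon^2\,\frac{1+\tau}{1-\tau}=25.
$$

The field $q$ is a factor of i.i.d., has nonnegative two-point correlations, and has all the symmetries of the square. It is one component of the nearest-neighbor model $(q,a,b)$, so the argument of Eq. (III.2) makes it reflection positive across both axes. That argument does not apply to the diagonal, because transposition exchanges $a$ and $b$ even on the reflection line.

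**Theorem 5.** *For all sufficiently small $\varepsilon$, the limiting spectral law of this field is not unimodal.*

*Proof.* We have $G(0,0)=1$ and $G(x,0)=G(0,x)=\varepsilon^2\tau^{|x|}$ for $x\ne0$. All other covariances vanish. Hence

$$
S(k,p)=1-2\varepsilon^2+j(k)+j(p),\qquad
j(k)=\frac{25(1-\tau)^2}{(1-\tau)^2+2\tau(1-\cos k)},
$$

with $\langle j\rangle=\varepsilon^2$. By Eq. (II.5), the squared distance from $\mu_S$ to the semicircle law on $[-2,2]$ is at most $4\varepsilon^2$. In particular,

$$
\mu_S((3,\infty))\le4\varepsilon^2. \tag{VI.1}
$$

Now put $k=(1-\tau)\kappa$ and let $\varepsilon\to0$. Then $j(k)\to J=25/(1+\kappa^2)$ and $\langle jg\rangle\to0$. Also $\langle g\rangle$ tends to the semicircle transform $g_{\rm sc}$, which satisfies $z=g_{\rm sc}+1/g_{\rm sc}$. Equation (II.3) gives

$$
g_k\longrightarrow\frac1{z-(1+J)g_{\rm sc}}=\frac{g_{\rm sc}}{1-Jg_{\rm sc}^2}.
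$$

For $J>1$, the limit of $\mu_k$ thus has an atom of weight $(J-1)/(2J)$ at $\sqrt J+1/\sqrt J$. If $|\kappa|\le\delta\le1/2$, this weight exceeds $1/3$, and the atom lies in

$$
I=\big(\tfrac{26}5-3\delta^2,\ \tfrac{26}5+3\delta^2\big)\subset(4,\infty).
$$

Weak convergence and Fatou's lemma give

$$
\liminf_{\varepsilon\to0}\frac{\mu_S(I)}{1-\tau}\ge\frac\delta{3\pi}. \tag{VI.2}
$$

Suppose that $\mu_S$ were unimodal along a sequence $\varepsilon\to0$. By Eq. (VI.1), its density on $(4,\infty)$ would be at most $4\varepsilon^2$. Along this sequence,

$$
\frac{\mu_S(I)}{1-\tau}\le\frac{24\delta^2\varepsilon^2}{1-\tau}\longrightarrow300\,\delta^2.
$$

This contradicts Eq. (VI.2) for $\delta=10^{-4}$. ∎

## VII. Outlook

For diagonally reflection-positive covariances, unimodality of the self-consistent spectrum does not depend on the temperature or on the universality class. Those data enter through the width, the detailed shape and the tails. Conversely, for a factor of i.i.d. with the symmetries of the square, a second hump in the limiting spectrum proves that diagonal reflection positivity fails.

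Our statements concern the limit $L\to\infty$, so they do not constrain the isolated eigenvalue produced by a nonzero order parameter. Below the critical temperature we have treated the plus state rather than the periodic measure.

Two natural cases remain open. The first is the Edwards–Anderson overlap field, for which we have no analogue of Eq. (III.2). Corollary 2 covers its power-law approximation with $d=3$ and $\eta\approx-0.39$, but not the spin glass itself. The second is the Ising ferromagnet with general finite-range couplings. In either case, verifying the mean triangle inequality for the reciprocal structure factor would establish unimodality of the self-consistent law.

## References

[1] Y. Önder, A. A. Saberi and R. Moessner, *Random matrix spectra from Boltzmann-weighted lattice ensembles*, arXiv:2605.21254 (2026).

[2] A. A. Saberi, S. Saber and R. Moessner, *Interaction-correlated random matrices*, Phys. Rev. B **110**, L180102 (2024).

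[3] Y. Önder, A. A. Saberi and R. Moessner, *q-Gaussian crossover in overlap spectra toward 3D Edwards–Anderson criticality*, Phys. Rev. Lett. **136**, 087103 (2026).

[4] A. A. Saberi and R. Moessner, *Long-range correlated random matrices*, arXiv:2604.22447 (2026).

[5] M. Banna, F. Merlevède and M. Peligrad, Stochastic Process. Appl. **125**, 2700 (2015).

[6] C. Peligrad and M. Peligrad, *The limiting spectral distribution in terms of spectral density*, Random Matrices Theory Appl. **5**, 1650003 (2016); erratum, **7**, 1792001 (2018).

[7] O. Ajanki, L. Erdős and T. Krüger, *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc. **261**, no. 1261 (2019); arXiv:1506.05095.

[8] T. Hasebe and S. Thorbjørnsen, *Unimodality of the freely selfdecomposable probability laws*, arXiv:1309.6776.

[9] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, *Phase transitions and reflection positivity I*, Commun. Math. Phys. **62**, 1 (1978); *II*, J. Stat. Phys. **22**, 297 (1980).

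[10] J. Glimm and A. Jaffe, *A note on reflection positivity*, Lett. Math. Phys. **3**, 377 (1979); A. Jaffe and G. Ritter, *Reflection positivity and monotonicity*, J. Math. Phys. **49**, 052301 (2008).

[11] N. J. Kalton and I. E. Verbitsky, *Nonlinear equations and weighted norm inequalities*, Trans. Amer. Math. Soc. **351**, 3441 (1999).

[12] J. Agler and J. E. McCarthy, *Complete Nevanlinna–Pick kernels*, J. Funct. Anal. **175**, 111 (2000).

[13] D. Shlyakhtenko, *Random Gaussian band matrices and freeness with amalgamation*, Int. Math. Res. Not. **1996**, 1013.

[14] O. Häggström, J. Jonasson and R. Lyons, *Coupling and Bernoullicity in random-cluster and Potts models*, Bernoulli **8**, 275 (2002).

[15] M. Aizenman, H. Duminil-Copin and V. Sidoravicius, *Random currents and continuity of Ising model's spontaneous magnetization*, Commun. Math. Phys. **334**, 719 (2015), and references therein for $d=2$.

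[16] R. L. Schilling, R. Song and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012).

[17] S. Chandrasekhar, *Radiative Transfer* (Oxford University Press, 1950).

[18] A. Borodin and S. Péché, *Airy kernel with two sets of parameters in directed percolation and random matrix theory*, J. Stat. Phys. **132**, 275 (2008).

## Appendix A: Diagonal Reflection Positivity in Fourier Space

Assume Eq. (III.1) and $S\ge s_0>0$. We show that the bounded kernel $D=1/S$ is of negative type.

Let $\Gamma(x,y)$ be the Fourier coefficients of $D$. For real, finitely supported $f$ on $\mathbb Z^2$, define

$$
Q(f)=\sum_{u,v}f_uf_vG(u-v),\qquad Q^*(f)=\sum_{u,v}f_uf_v\Gamma(u-v).
$$

For two such functions $b$ and $f$, the quantity $Q^*(b)-2b\cdot f+Q(f)$ is the average of $S|\hat f-D\hat b|^2$. Trigonometric polynomials are dense in $L^2(S\,dk\,dp)$, and $D\hat b$ has real Fourier coefficients. Hence

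$$
Q^*(b)=\sup_f\,[\,2b\cdot f-Q(f)\,]. \tag{A.1}
$$

If $b$ is even under $\theta$, symmetry and concavity allow us to restrict the supremum to even $f$.

Put $\omega(x,y)=\operatorname{sgn}(x-y)$, with $\omega=0$ on the diagonal. For even $f$, the function $c=f+\omega f$ is supported in $\{x\ge y\}$, and $c\circ\theta=f-\omega f$. Equation (III.1) therefore says that

$$
Q(f)-Q(\omega f)\ge0.
$$

Now let $b$ be even and vanish on the diagonal. Then $b\cdot f=(\omega b)\cdot(\omega f)$, so

$$
2b\cdot f-Q(f)\le2(\omega b)\cdot(\omega f)-Q(\omega f)\le Q^*(\omega b).
$$

By Eq. (A.1), $Q^*(b)\le Q^*(\omega b)$.

Choose $b$ equal to $c_x$ at the two sites $(x,0)$ and $(0,x)$ for $x\ge1$, and zero elsewhere. Since $\Gamma(x,-y)=\Gamma(x,y)$,

$$
4\sum_{x,y\ge1}c_xc_y\Gamma(x,y)=Q^*(b)-Q^*(\omega b)\le0. \tag{A.2}
$$

Finally, let $\varphi$ be a real trigonometric polynomial of mean zero, with cosine part $\sum_{x\ge1}c_x\cos kx$. Because $D$ is even in each variable, the sine part does not contribute, and

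$$
\langle\varphi,D\varphi\rangle=\sum_{x,y\ge1}c_xc_y\Gamma(x,y)\le0.
$$

As $D$ is bounded, this extends to every real $\varphi\in L^2$ of mean zero. ∎

## Appendix B: Additive Reciprocal Profiles

For $S=1/(e_k+e_p)$, Eq. (II.3) is a form of Chandrasekhar's $H$-equation [17]. The same variance profile defines the solvable Wishart ensemble of Ref. [18]. We include the classical factorization because Sec. V uses its outcome.

First suppose that $\min e>0$. Take $z$ large and real, and define $A(s)=\langle g/(e+s)\rangle$ for $\operatorname{Re}s\ge0$. The identity

$$
\frac1{(e+it)(e'-it)}=\frac1{e+e'}\Big(\frac1{e+it}+\frac1{e'-it}\Big)
$$

and the equation $g\,Sg=zg-1$ give

$$
|z-A(it)|^2=z^2-\phi(t),\qquad \phi(t)=\Big\langle\frac{2e}{e^2+t^2}\Big\rangle.
$$

The function $\log(1-A(s)/z)$ is analytic in the closed right half-plane and equals $-\langle g\rangle/(zs)+O(|s|^{-2})$ at infinity. Integrate it along the imaginary axis and close the contour to the right. This yields

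$$
\langle g(z)\rangle=-\frac z{2\pi}\int_{\mathbb R}\log\Big(1-\frac{\phi(t)}{z^2}\Big)dt
=\int_0^{\sqrt{\phi(0)}}\frac{2z}{z^2-\lambda^2}\,\frac{\lambda\,t(\lambda)}\pi\,d\lambda, \tag{B.1}
$$

where $t(\lambda)>0$ is the unique solution of $\phi(t)=\lambda^2$. If $\min e=0$ and $\langle1/e\rangle<\infty$, apply the formula to $e+\varepsilon$ and let $\varepsilon\to0$, using Eq. (II.5) and dominated convergence.

Thus $P(\lambda)=\lambda t(\lambda)/\pi$ for $0<\lambda<\lambda_+$, with $\lambda_+^2=\phi(0)=2\langle1/e\rangle$. This is Eq. (V.4).
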